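# Tight Probe Bounds for Pointwise Distance Oracles in Any Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance oracle preprocesses $n$ points of $\mathbb R^d$ so that the distances from a query to all of them can be estimated quickly. Deng, Song, Weinstein and Zhang gave an oracle for any symmetric norm $l$ with cost $\tilde O(\mathrm{mmc}(l)^2)$ per point, and asked whether this dependence on the modulus of concentration is necessary.

We answer this question for *pointwise* oracles, a class that contains theirs. Such an oracle learns an arbitrary header of up to $10^{-5}n$ bits from the dataset and then encodes each point separately. Its query algorithm is unrestricted. We give an explicit formula $\Psi_l(K)\in[1,3]$ for the best approximation achievable with about $K$ memory probes per point, up to a factor $1+\epsilon$ in the approximation and $\mathrm{poly}(1/\epsilon,\log n)$ in the probes.

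The lower bound uses no conjecture. The matching upper bound is for static data with polynomially bounded integer coordinates and $n\ge d^2\,\mathrm{poly}(1/\epsilon,\log d)$. It uses $\tilde O(nd)$ space and counts probes only, not computation.

In this setting, a $c$-approximation in $\ell_p$, for fixed $1<c<3$, costs
$$\tilde\Theta\Big(\min\Big\{\sqrt d,\ \big(\sqrt{1+c}-1\big)^{-p}\Big\}\Big)$$
probes per point. For every value of $\mathrm{mmc}(l)^2$ up to $\sqrt d$, some norm needs that many probes, up to logarithms. No symmetric norm needs more than $\tilde O(\sqrt d)$.

## 1 Introduction

Similarity search repeatedly compares a new vector $q$ with stored vectors $x_1,\dots,x_n\in\mathbb R^d$. Doing so directly reads $nd$ numbers. The usual remedy is to learn some shared information, such as hash functions, pivots or a codebook, and to use it to encode each point so that a query reads only a small part of each encoding.

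Deng, Song, Weinstein and Zhang [DSWZ22] follow this plan for every *symmetric* norm, that is, every norm invariant under permutations and sign changes of the coordinates. Their stated query time is $\tilde O(d+n\cdot\mathrm{mmc}(l)^2)$. Here $\mathrm{mmc}(l)$ is the largest ratio, over $j\le d$, between the maximum and the median of $l$ on the Euclidean unit sphere of $\mathbb R^j$. Their first open question is whether this dependence is needed.

The evidence for it comes from sketching and streaming lower bounds [BJKS04, BBC+17]. Those bounds concern encodings chosen before the data are seen, and adapting to the data can bypass them, as average-distortion sketches for $\ell_p$ do [BBM+25]. This leaves the following question.

> *If the encoding may be trained on the dataset, how much of each point must a query read?*

We study it in the following model.

**Definition 1.1 (Pointwise oracle).** Points and queries lie in $\{-\Delta,\dots,\Delta\}^d$, and a word has $w$ bits. Computation and shared random bits are free.

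- **Init**$(x_1,\dots,x_n)$ computes a fixed-length *header* $h$, which is any function of the dataset. For each $i$ it stores a *record* of at most $2^w$ words, which is any function of $(h,i,x_i)$.
- **Query**$(q)$ receives $h$ for free. It probes words of the records adaptively and in any order, and outputs $\mathrm{dst}_1,\dots,\mathrm{dst}_n$.

The oracle is *$c$-approximate* if, for every dataset and query, with probability at least $2/3$,
$$\|q-x_i\|\le \mathrm{dst}_i\le c\,\|q-x_i\|\qquad\text{for all } i\in[n].$$
Its cost is the worst-case number of probes.

The oracle of [DSWZ22] is pointwise with an empty header. A lower bound on probes also bounds the running time, and it applies to oracles that support updates or subset queries as well.

**Notations.** We write $\|\cdot\|$ for the symmetric norm $l$ and assume $d\ge2$. The vector $z^*$ lists the absolute values of $z$ in non-increasing order, and $N_z(t)=|\{j:|z_j|>t\}|$. Logarithms are in base 2. The notations $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $1/\epsilon$ and $\log(nd\Delta/\delta)$, where $\delta$ is the failure probability.

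### 1.1 Our Results

**Definition 1.2 (Spike profile).** For an integer $K\ge1$ and $z\in\mathbb R^d$, define $v_K(z),T_Kz\in\mathbb R^d$ by
$$v_K(z)_j=\begin{cases}2z^*_{Kj}+z^*_{K^2j}& j\le d/K^2,\\ 0&\text{otherwise,}\end{cases}\qquad (T_Kz)_j=\max\{z^*_j,\ v_K(z)_j\}.$$
The *spike profile* and the *spike number* of $l$ are
$$\Psi_l(K)=\max_{z\ne0}\frac{\|T_Kz\|}{\|z\|},\qquad \mathrm{sp}_c(l)=\min\{K:\Psi_l(K)\le c\}.$$

The profile is non-increasing. It equals $3$ at $K=1$, and it equals $1$ for $K>\sqrt d$. Table 1 gives examples.

| Norm $l$ | $\mathrm{mmc}(l)^2$, up to logarithms | $\mathrm{sp}_c(l)$, up to constants depending on $c$ |
|---|---|---|
| $\ell_p$, $1\le p<\infty$ | $\max\{1,d^{1-2/p}\}$ | $\min\{\sqrt d,(\sqrt{1+c}-1)^{-p}\}$ |
| $\ell_\infty$ | $d$ | $\sqrt d$ |
| top-$r$ | $d/r$ | $\sqrt{d/r}$ |
| $\max\{\ell_\infty,\ell_1/m\}$, integer $m\le\sqrt d$ | $m$ | $m$ if $c<2$, and $\sqrt m$ if $c>2$ |

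*Table 1: Spike numbers for fixed $1<c<3$. The parameters $p,r,m$ may depend on $d$.*

**Theorem 1.3 (Lower bound).** Let $l$ be any symmetric norm on $\mathbb R^d$. Let $K\ge1$, $\epsilon\in(0,1]$ and $\Delta\ge50d/\epsilon$, and let $n$ exceed an absolute constant. If $1\le c\le\Psi_l(K)/(1+\epsilon)$, then every $c$-approximate pointwise oracle with a header of at most $10^{-5}n$ bits makes
$$\Omega\big(n(1+\epsilon K)/w\big)$$
probes.

**Theorem 1.4 (Upper bound).** Let $K\ge1$, $\epsilon,\delta\in(0,1]$ and $w=\Theta(\log(nd\Delta/\epsilon))$. There is a static pointwise structure with a header of $\tilde O(d^2)$ words and records of $\tilde O(d)$ words whose queries make $\tilde O(nK)$ probes. For each fixed query $q$, with probability at least $1-\delta$, it computes vectors $\mathcal L_1,\dots,\mathcal L_n$ such that
$$\|q-x_i\|\le\|\mathcal L_i\|\le(1+\epsilon)\,\Psi_l(K)\,\|q-x_i\|$$
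for all $i$ and all symmetric norms $l$ simultaneously.

This header fits the budget of Theorem 1.3 once $n\ge d^2\,\mathrm{poly}(1/\epsilon,\log(d\Delta))$. In that range, reading the entire header also fits within the probe bound. So for $c\ge1+\epsilon$ and $\Delta\ge 50d/\epsilon$, the optimal number of probes per point lies between
$$\Omega\big(\epsilon\cdot\mathrm{sp}_{(1+\epsilon)c}(l)/w\big)\quad\text{and}\quad\tilde O\big(\mathrm{sp}_{c/(1+\epsilon)}(l)\big).\tag{1}$$

**Corollary 1.5.** Fix $c\in(1,3)$. Let $d$ be large, $\Delta=d^2$, $w=\Theta(\log n)$ and $n\ge d^2\log^Cd$ for a large constant $C$. Consider $c$-approximate pointwise oracles with headers of at most $10^{-5}n$ bits. Their optimal number of probes per point is given by the last column of Table 1, up to $\mathrm{polylog}(n)$ factors.

The last row shows that $\mathrm{mmc}(l)^2$ probes can be necessary at every scale up to $\sqrt d$. For top-$r$ norms the right bound is $\mathrm{mmc}(l)$. For $\ell_p$ it is exponential in $p$ until it reaches $\sqrt d$, with a base that tends to $1+\sqrt2$ as $c\to1$. For every norm, $\mathrm{sp}_{1+\epsilon}(l)=\tilde O(\mathrm{mmc}(l)^2)$ by Lemma A.1.

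**Earlier work.** The square-root bound for set disjointness under product distributions is due to Babai, Frankl and Simon [BFS86]. Chakraborty, Kamma and Larsen [CKL18], building on Larsen and Williams [LW17], proved tight probe bounds for Boolean matrix–vector multiplication when the matrix is stored verbatim with a short index. These works are the closest to ours in technique, and the $\ell_\infty$ row of Table 1 is essentially their phenomenon. Our contribution is the formula $\Psi_l$ and matching bounds for every symmetric norm and approximation factor.

Andoni, Błasiok and Filtser [ABF23] relate the one-way communication cost of inner products in a symmetric norm to embeddings of $\ell_\infty^k$. Herold et al. [HNS+25] and White and Zhang [WZ26] study how few coordinates of the *query* a nearest neighbor search must read.

**Roadmap.** Section 2 explains the ideas. Section 3 proves Theorem 1.3. Sections 4–6 prove Theorem 1.4, and Section 7 lists open questions. Appendix A verifies Table 1 and Corollary 1.5.

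## 2 Technique Overview

**Layer approximation.** As in [IW05, BBC+17, DSWZ22], we estimate a norm by counting the coordinates above each threshold. Both of our bounds use the following standard fact.

**Fact 2.1.** If $\lambda\ge1$ and $N_y(t)\le\lambda N_z(t)$ for all $t>0$, then $\|y\|\le\lambda\|z\|$.

*Proof.* We have $\sum_{j\le k}y^*_j=\int_0^\infty\min\{k,N_y(t)\}\,dt\le\lambda\sum_{j\le k}z^*_j$ for all $k$. By Ky Fan's dominance theorem, domination of all these partial sums implies domination in every symmetric norm [Bha97, Chapter IV]. ∎

**Technique I: a gadget with three levels.** A header can learn any correlation that many points share with the query. We therefore draw the points and the query independently. The natural hard problem is then to decide whether two sets of size about $K$ meet in a universe of size about $K^2$.

We encode the sets so that a coordinate of $x-q$ has magnitude $b$, $a$ or $2a+b$, according to whether it lies in neither set, one set or both. A spike of height $2a+b$ thus hides among about $K$ entries of height $a$ and $K^2$ entries of height $b$. This is the origin of Definition 1.2. The case $a=b$ is Indyk's factor-3 gadget for $\ell_\infty$ [Ind01].

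**Technique II: median proxies.** The upper bound must show that no taller spike can hide. Suppose that $x-q$ has fewer than $K$ entries above $a$ and fewer than $K^2$ above $b$. We seek a *proxy* $y$, known to the query, for which $x-y$ satisfies nearly the same bounds. It is the median of a few training queries kept in the header, in the spirit of median boosting [Kég03].

**Technique III: covering.** A spike above $2a+b$ must have $|x_j-y_j|>a$ or $|y_j-q_j|>a+b$. The record lists the coordinates of the first kind. The query knows those of the second kind, and all but $K$ of them lie in a set of size $\tilde O(K^2)$ that does not depend on $q$. A greedy covering argument, adapted from [LW17, CKL18], searches them with $\tilde O(K)$ probes.

## 3 Lower Bound

Identify $\alpha\in[k]^k$ with the set of cells $\{(u,\alpha_u):u\in[k]\}$ in a $k\times k$ grid. Two strings *meet* if they share a cell. In the *intersection problem*, we store $\alpha^{(1)},\dots,\alpha^{(n)}$, and a query $\beta$ asks which of them meet $\beta$. Pointwise structures for this problem are defined as in Definition 1.1.

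### 3.1 From Intersections to Distances

**Lemma 3.1.** Under the hypotheses of Theorem 1.3, suppose $k=\lfloor\epsilon K/8\rfloor\ge1$. A $c$-approximate pointwise oracle then solves the intersection problem on $[k]^k$ with the same header size and number of probes.

*Proof.* Let $z^\circ$ be a nonnegative, non-increasing vector attaining $\Psi_l(K)$, scaled so that $z^\circ_1=\lfloor\Delta/2\rfloor\ge24d/\epsilon$. Round it down to an integer vector $z$. Rounding lowers $\|T_Kz^\circ\|$ by at most $3d\|e_1\|\le(\epsilon/8)\|T_Kz^\circ\|$. Hence
$$\|T_Kz\|\ge(1-\epsilon/8)(1+\epsilon)\,c\,\|z\|.\tag{2}$$

Put $\kappa=k/K\le\epsilon/8$ and $J=\lfloor d/K^2\rfloor$. For each $j\le J$, reserve a $k\times k$ grid of coordinates and set $a_j=z_{Kj}$ and $b_j=z_{K^2j}$. On this grid define
$$x(\alpha)=(a_j+b_j)\mathbf 1_\alpha,\qquad q(\beta)=b_j\mathbf 1-(a_j+b_j)\mathbf 1_\beta.$$
There remain $d'\ge(1-\kappa^2)d$ coordinates. On them, let $x(\alpha)$ be $(z_1,\dots,z_{d'})$ and let $q(\beta)$ be zero. All entries are integers of magnitude at most $\Delta$.

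Let $y=x(\alpha)-q(\beta)$. On grid $j$, its entries are $-b_j$, $a_j$ or $2a_j+b_j$, according to whether the cell lies in neither, one or both of $\alpha,\beta$.

Suppose $\alpha$ misses $\beta$. At most $N_z(t)/K$ of the $a_j$ exceed $t$, and at most $N_z(t)/K^2$ of the $b_j$ do. Therefore
$$N_y(t)\le N_z(t)+2k\frac{N_z(t)}K+k^2\frac{N_z(t)}{K^2}=(1+\kappa)^2N_z(t),$$
and Fact 2.1 gives $\|y\|\le(1+\kappa)^2\|z\|$.

Suppose $\alpha$ meets $\beta$. Then grid $j$ contains the entry $v_K(z)_j$, so
$$N_y(t)\ge\max\big\{\min\{N_z(t),d'\},\ N_{v_K(z)}(t)\big\}\ge(1-\kappa^2)N_{T_Kz}(t).$$
Fact 2.1 gives $\|y\|\ge(1-\kappa^2)\|T_Kz\|$.

By (2), the ratio of the two bounds is at least $\frac{1-\kappa}{1+\kappa}(1-\epsilon/8)(1+\epsilon)c>c$. A $c$-approximation separates the two cases. ∎

### 3.2 Hardness of the Intersection Problem

Set $\gamma=1/1000$, and let $k_0$ be a large absolute constant. The next lemma is a version of the corruption bound of [BFS86].

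**Lemma 3.2.** Let $k\ge k_0$, and let $\mu$ be a distribution on $[k]^k$ that gives each string probability at most $2^{k/2}k^{-k}$. Then all but a $2^{-k/20}$ fraction of the strings $\beta$ satisfy $\Pr_{\alpha\sim\mu}[\alpha\text{ meets }\beta]\ge\gamma$.

*Proof.* Draw $k$ independent samples from $\mu$. Call them *spread* if every subfamily of at least $k/2$ samples covers more than $k^2/16$ cells.

By the AM–GM inequality, a fixed set of at most $k^2/16$ cells contains a uniform string with probability at most $16^{-k}$. It therefore contains a sample with probability at most $2^{-7k/2}$. By a union bound over subfamilies and sets of cells, the samples fail to be spread with probability at most
$$2^k\cdot2^{k^2}\cdot2^{-7k^2/4}\le2^{-k^2/2}.$$

Fix spread samples. Again by AM–GM, a uniform $\beta$ misses a given subfamily of size at least $k/2$ with probability at most $(15/16)^k$. So it meets at most $2\gamma k$ samples with probability at most $2^{H_2(2\gamma)k}(15/16)^k\le2^{-0.07k}$, where $H_2$ is the binary entropy.

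By Markov's inequality, a string $\beta$ that violates the conclusion meets at most $2\gamma k$ random samples with probability at least $1/2$. The fraction of such strings is thus at most $2(2^{-k^2/2}+2^{-0.07k})\le2^{-k/20}$. ∎

We remove the header by a direct product argument, an approach to help bits that goes back to [NRS99]. All $n$ instances share one query, so we must fix the header before choosing that query.

**Lemma 3.3.** Let $k\ge k_0$ and let $n$ be sufficiently large. Suppose a pointwise structure with $H\le10^{-5}n$ header bits and $t$ probes solves the intersection problem with probability at least $2/3$. Then $tw\ge10^{-5}nk$.

*Proof.* Suppose $tw<10^{-5}nk$. Choose all inputs uniformly and independently, and fix the random bits so that the success probability is at least $2/3$.

*Step 1: freeze the header.* Header values of probability below $2^{-H}/6$ have total probability at most $1/6$. So some value $h$ has probability at least $2^{-H}/6$ and conditional success probability at least $1/2$. The query is independent of the header. Hence at least a third of the queries $\beta$ succeed with probability at least $1/4$ given $h$.

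Now use the header $h$ on *every* dataset. Extend the record encodings arbitrarily where needed, and stop each query after $t$ probes. For a third of the queries, this frozen structure satisfies
$$\Pr[\text{all answers are correct}]\ge2^{-H}/24.\tag{3}$$
Its records are independent, since record $i$ now depends only on $\alpha^{(i)}$.

*Step 2: fix the query.* Let $t_0=\lfloor k/(100w)\rfloor$. A *pattern* is a set of at most $t_0$ pairs (address, content). There are at most $(2^{2w}+1)^{t_0}\le2^{3k/100}$ patterns.

A pattern is *common* for $i$ if record $i$ agrees with it with probability at least $2^{-k/2}$. Call $i$ *good for $\beta$* if, conditioned on any one common pattern, $\alpha^{(i)}$ meets $\beta$ with probability at least $\gamma$.

Lemma 3.2 applies to each of these conditional distributions. So a fixed $i$ is good for all but a $2^{3k/100-k/20}=2^{-k/50}$ fraction of the queries. By Markov's inequality, we can fix a query $\beta$ that satisfies (3) and for which at most $n/100$ indices are not good.

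*Step 3: bound the success probability.* Each stored string misses $\beta$ with probability $(1-1/k)^k\ge1/4$. Each record agrees with some uncommon pattern with probability at most $2^{3k/100-k/2}\le1/200$. By Hoeffding's inequality, except with probability $2e^{-n/20000}$, both of the following hold:

- at least $n/5$ strings miss $\beta$;
- at most $n/100$ records agree with an uncommon pattern.

In every run, at most $t/(t_0+1)\le n/100$ records receive more than $t_0$ probes.

View the query algorithm as a decision tree. A successful run in which both items hold ends at a leaf with at least $n/5-3n/100\ge n/6$ indices $i$ such that $i$ is good, the probes to record $i$ form a common pattern, and the answer for $i$ is "miss". This is a property of the leaf alone.

Conditioned on reaching a leaf, the strings are independent, and each is uniform subject to the probes to its own record. At a leaf with this property, all answers are therefore correct with probability at most $(1-\gamma)^{n/6}$. The total success probability is at most $3e^{-n/20000}$, which contradicts (3) for large $n$. ∎

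*Proof of Theorem 1.3.* If $\lfloor\epsilon K/8\rfloor\ge k_0$, combine Lemmas 3.1 and 3.3. Otherwise $1+\epsilon K=O(1)$. In that case take points in $\{0,e_1\}$ and the query $0$. Correct answers determine the dataset, so $2^{H+tw}\ge\frac23\cdot2^n$ and $tw=\Omega(n)$. ∎

## 4 Sparse Recovery Data Structure

In this section, points and queries are integer vectors indexed by a set $R\subseteq[d]$, with $O(1)$ words per coordinate. We write
$$E_t(x,q)=\{j\in R:|x_j-q_j|>t\}.$$

**Theorem 4.1 (CappedCount).** Let $\theta\ge1$ and $s\ge L\ge2$ be integers. There is a pointwise structure that, given $q$, returns for each point $x$ either $\min\{L,|E_\theta(x,q)|\}$ or $\bot$. It returns $\bot$ only if $z=x-q$ satisfies
$$|R|\ge s^2\qquad\text{and}\qquad 2z^*_s+z^*_{s^2}>\theta.\tag{4}$$
The header has $O(\theta^2d^2\log^2d)$ words and each record has $O(\theta^2d\log^2d)$ words. A query makes $O(n\theta^2sL\log^3d)$ probes and fails with probability $O(n\theta e^{-L/4}\log d)$.

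Every record contains its point. We assume $s\le d$, since otherwise the query can read everything. Put $r=\lceil\log d\rceil$ and $m=2r-1$.

We use the following **training procedure** twice. Each point keeps a list of vectors, initially empty. A rule says which vectors the point *accepts*, given its current list. While some possible query $p$ is accepted by at least $ns/d$ points, append $p$ to the header and to the list of every point that accepts it. Lists store indices into the header.

If the rule keeps all lists at length at most $\Lambda$, then:

- training stops after at most $\Lambda d/s$ rounds;
- afterwards, each query is accepted by fewer than $ns/d$ points, so reading those points in full costs $O(ns)$ probes;
- the list of $x$ can be recomputed from $x$ and the header, so the encoding is pointwise.

### 4.1 Median Proxies

Fix integers $a,b\ge0$. Call $(x,q)$ *noisy* if $|E_a(x,q)|\ge s$ or $|E_b(x,q)|\ge s^2$.

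**Lemma 4.2.** There is a pointwise structure with at most $md/s$ header vectors and records of $O(md)$ words, in which some points $x$ have a *proxy* $y$. The proxy is specified by $m$ header indices and satisfies
$$|E_a(x,y)|\le9m^2s,\qquad |E_b(x,y)|\le9m^2s^2.\tag{5}$$
Except with probability $O(nme^{-L})$, a query uses $O(n(s+m^3L))$ probes and, for each point without a proxy, either reads it in full or correctly declares $(x,q)$ noisy.

*Proof.* Make the following definitions for both $(t,\lambda)=(a,s)$ and $(t,\lambda)=(b,s^2)$. Let $D_u$ be the set of coordinates that lie in $E_t(x,p)$ for at least $u$ entries $p$ of the current list of $x$. For $0\le u<r$, call $D_u$ a *test set* if $|D_u|\ge4m\lambda$.

The point $x$ accepts $p$ if its list has fewer than $m$ entries and every test set $D$, of either type, satisfies
$$|D\cap E_t(x,p)|\le|D|/(2m).$$
Train with this rule. If the list of $x$ reaches length $m$, let $y$ be its coordinatewise median.

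To prove (5), let $D_u$ denote the final sets. The sets only grow, so each list entry added at most $|D_u|/(2m)+4m\lambda$ coordinates to $D_{u+1}$. Thus
$$|D_{u+1}|\le|D_u|/2+4m^2\lambda,\qquad\text{and so}\qquad |D_r|\le d\,2^{-r}+8m^2\lambda\le9m^2\lambda.$$
For $j\notin D_r$, at least $r$ of the $2r-1$ list entries are within $t$ of $x_j$ at coordinate $j$. Their median is too, which proves (5).

A point without a proxy stores its test sets as arrays. For each test set $D$, the query draws $32m^2L$ uniform samples to estimate $|D\cap E_t(x,q)|/|D|$. The error is at most $1/(8m)$, except with probability $2e^{-L}$.

If some estimate exceeds $3/(8m)$, then $|E_t(x,q)|\ge|D|/(4m)\ge\lambda$, and the query declares the pair noisy. Otherwise $x$ accepts $q$, and the query reads $x$ in full. Training bounds the cost of these full reads by $O(ns)$. ∎

### 4.2 Covering the Remaining Coordinates

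**Lemma 4.3.** Fix an integer $a\ge0$. Suppose that some points $x$ come with a set $U_x\subseteq R$ and a map $q\mapsto Z_x(q)\subseteq R$, both determined by $x$ and the existing header. Suppose the query can learn this map with $O(m)$ probes, and that
$$|U_x|\le9m^2s^2,\qquad Z_x(q)\subseteq U_x\cup E_a(x,q)\quad\text{for all }q.$$
Then, for each such point, the query can find one of the following:

1. $s$ elements of $E_a(x,q)$;
2. $L$ elements of $E_\theta(x,q)$;
3. the entire set $E_\theta(x,q)\cap Z_x(q)$.

This takes $O((a+1)m^2d)$ further header vectors, $O((a+1)m^2s)$ further words per record, and $O(ns((a+1)m^2+L))$ probes. The failure probability is $O(ne^{-L/4})$.

*Proof.* Give each such point a second list. Let $F_x(q)$ be the set of *fresh* coordinates: those $j\in Z_x(q)$ for which no entry $p$ of the current list has both $j\in Z_x(p)$ and $p_j=q_j$. The point accepts $q$ if $F=F_x(q)$ satisfies
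$$|F|\ge2sL,\qquad |F\cap E_a(x,q)|\le|F|/2,\qquad |F\cap E_\theta(x,q)|\le|F|/s.\tag{6}$$
Train with this rule.

Let $F_p$ be the fresh set of a list entry $p$ at the time it was accepted. Consider the pairs $(j,p_j)$ with $j\in F_p\setminus E_a(x,p)$. By freshness, they are distinct over the whole list. Each has $j\in U_x$ and $|p_j-x_j|\le a$, so there are at most $(2a+1)|U_x|$ of them. The second condition in (6) now gives
$$\sum_p|F_p|\le V:=18(2a+1)m^2s^2.$$
By the first condition, the list has length at most $V/s$. Hence the header gains at most $Vd/s^2$ vectors. By the third condition, the set
$$W_x=\bigcup_p\big(F_p\cap E_\theta(x,p)\big)$$
has size at most $V/s$. The record stores the list and $W_x$.

We claim that
$$E_\theta(x,q)\cap Z_x(q)\subseteq W_x\cup F_x(q).\tag{7}$$
Suppose $j$ belongs to the left side and is not fresh. Take the first list entry $p$ with $j\in Z_x(p)$ and $p_j=q_j$. Then $j\in F_p\cap E_\theta(x,p)$, as claimed.

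The query reads the list and $W_x$, and computes $F=F_x(q)$ without further probes. If $|F|<2sL$, it reads $x$ on $W_x\cup F$ and obtains outcome 3 by (7).

Otherwise it reads each coordinate in $F$ independently with probability $2sL/|F|$. If the second condition in (6) fails, it expects at least $sL\ge2s$ elements of $E_a(x,q)$. If the third fails, it expects at least $2L$ elements of $E_\theta(x,q)$. By Chernoff bounds, except with probability $O(e^{-L/4})$, it reads at most $4sL$ coordinates and obtains outcome 1 or 2 in these two cases.

If it obtains neither outcome, it reads $x$ in full. Barring a sampling failure, this happens only when $x$ accepts $q$. The full reads therefore cost $O(ns)$ in total. ∎

*Proof of Theorem 4.1.* If $|R|<s^2$, apply Lemma 4.3 to all points with $a=\theta$ and $U_x=Z_x(q)=R$. Since $s\ge L$, each outcome determines the capped count.

Now let $|R|\ge s^2$. Build one structure for every integer $a\in[0,\theta/2]$, with $b=\theta-2a$, as follows. First apply Lemma 4.2. For each point $x$ with a proxy $y$, store $E_a(x,y)$ and put
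$$U_x=E_b(x,y),\qquad Z_x(q)=E_{a+b}(y,q).$$
The triangle inequality gives
$$Z_x(q)\subseteq U_x\cup E_a(x,q),\qquad E_\theta(x,q)\subseteq E_a(x,y)\cup Z_x(q).$$
By (5) and the first inclusion, Lemma 4.3 applies. The query also reads $x$ on $E_a(x,y)$, so by the second inclusion outcome 3 reveals all of $E_\theta(x,q)$. Each structure therefore either determines the capped count or shows that the pair is noisy for its $(a,b)$.

Return $\bot$ if no structure determines the count. To verify (4), take $a=z^*_s$. If $2a>\theta$, we are done. Otherwise the pair is noisy for $(a,\theta-2a)$. Since $|E_a(x,q)|<s$, we get $|E_{\theta-2a}(x,q)|\ge s^2$, which means $z^*_{s^2}>\theta-2a$.

Summing over the $O(\theta)$ structures gives the stated bounds. A query that exceeds its probe budget is stopped, which happens only after a sampling failure. ∎

## 5 Probes and Space of the Oracle

For a large constant $C$, set
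$$\theta=\lceil100/\epsilon\rceil,\qquad \eta=1/\theta,\qquad L=\lceil C\theta^2\log(nd\Delta\theta/\delta)\rceil,\qquad s=8KL.$$
The *scales* are $\tau_u=(1+\eta)^u$ for $-2\le u\le\lceil\log_{1+\eta}(2\Delta)\rceil$. The *levels* are $k=0,\dots,\lceil\log d\rceil$.

**Init.**

1. For each level $k$, form $R_k$ by keeping each coordinate independently with probability $2^{-k}$.
2. For each scale $u$ and level $k$, build CappedCount with parameters $\theta,s,L$ on the vectors $\lfloor x_i/(\eta\tau_u)\rfloor$ restricted to $R_k$.

**Query$(q)$.**

1. Query each structure with $\lfloor q/(\eta\tau_u)\rfloor$ restricted to $R_k$.
2. For each point and each scale $u$, find the smallest level $k$ that returns a number $f<L$. Set
$$\hat N_u=\begin{cases}f&k=0,\\ \big\lfloor 2^k(f+\eta L)/(1-\eta)\big\rfloor&k>0.\end{cases}$$
3. For each point, output the layer vector $\mathcal L\in\mathbb R^d$ with $j$-th entry $\max\{\tau_{u+2}:\hat N_u\ge j\}$, where an empty maximum is $0$. The distance estimate is $\|\mathcal L\|$.

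**Lemma 5.1 (Probes and space).** The oracle is pointwise. Its header has $\tilde O(d^2)$ words, its records have $\tilde O(d)$ words, and a query makes $\tilde O(nK)$ probes.

*Proof.* There are $O(\theta\log(2\Delta)\log d)$ copies of CappedCount, and only Step 1 of the query probes memory. Apply Theorem 4.1 with $s=\tilde O(K)$. ∎

## 6 Correctness of the Oracle

Fix a query $q$. For a point $x$ and a scale $u$, put
$$\tilde z=\lfloor x/(\eta\tau_u)\rfloor-\lfloor q/(\eta\tau_u)\rfloor.$$
Order the coordinates by decreasing $|\tilde z_j|$, breaking ties by index. By Bernstein's inequality, each prefix $P$ of this order and each level $k$ satisfy
$$\big||P\cap R_k|-2^{-k}|P|\big|\le\eta\,(2^{-k}|P|+L),\tag{8}$$
except with probability $2e^{-\eta^2L/3}$.

By the choice of $L$, with probability at least $1-\delta$, inequality (8) holds for all points, scales, levels and prefixes, and every copy of CappedCount succeeds. We assume this from now on. For any $g\ge L$, (8) implies
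$$|P\cap R_k|\ge g\quad\Longrightarrow\quad|P|\ge2^{k-1}g.\tag{9}$$

**Lemma 6.1 (Layer sizes).** The estimate $\hat N_u$ is well defined, and
$$N_{\tilde z}(\theta)\le\hat N_u\le(1+11\eta)\,N_{T_K\tilde z}(\theta).$$

*Proof.* At the last level, (8) gives $|R_k|<L$. That level returns a number below $L$, so $\hat N_u$ is defined.

Let $k$ be the chosen level and write $N=N_{\tilde z}(\theta)$. If $k=0$, then $\hat N_u=N$ and we are done. Otherwise (8), applied to the prefix of length $N$, gives
$$N\le\hat N_u\le\frac{(1+\eta)N+2\eta\,2^kL}{1-\eta}.$$
Level $k-1$ returned either $L$ or $\bot$.

If it returned $L$, then $N\ge2^{k-2}L$ by (9). Hence
$$\hat N_u\le\frac{1+9\eta}{1-\eta}N\le(1+11\eta)N\le(1+11\eta)N_{T_K\tilde z}(\theta).$$

If it returned $\bot$, put $j=2^{k+1}L$. Since $f<L$, we have $\hat N_u\le j$. By (4), the set $R_{k-1}$ has at least $s^2$ elements. By (9), its $s$-th element in our order has rank at least $2^{k-2}s=Kj$ among all coordinates. Its $s^2$-th element has rank at least $2^{k-2}s^2\ge K^2j$. Thus $K^2j\le d$, and (4) gives
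$$v_K(\tilde z)_j=2\tilde z^*_{Kj}+\tilde z^*_{K^2j}>\theta.$$
The vector $v_K(\tilde z)$ is non-increasing, so $N_{T_K\tilde z}(\theta)\ge j\ge\hat N_u$. ∎

*Proof of Theorem 1.4.* Lemma 5.1 gives the resource bounds. Let $z=x-q$. We have $\|\eta\tau_u\tilde z-z\|_\infty\le\eta\tau_u$, and $T_K$ is positively homogeneous and 3-Lipschitz in $\ell_\infty$. Lemma 6.1 therefore gives
$$N_z(\tau_{u+1})\le\hat N_u\le(1+11\eta)\,N_{T_Kz}\big((1-3\eta)\tau_u\big).\tag{10}$$

Every nonzero $z^*_j$ lies in $(\tau_{u+1},\tau_{u+2}]$ for some scale $u$. For that scale, $\hat N_u\ge j$ by (10). Hence $\mathcal L\ge z^*$ coordinatewise, and $\|\mathcal L\|\ge\|z\|$.

For the upper bound, put $\rho=(1+\eta)^2/(1-3\eta)$. If $N_{\mathcal L}(t)>0$, then some scale $u$ has $\tau_{u+2}>t$ and $\hat N_u\ge N_{\mathcal L}(t)$. By (10), $N_{\mathcal L}(t)\le(1+11\eta)N_{T_Kz}(t/\rho)$. Therefore
$$\|\mathcal L\|\le(1+11\eta)\rho\,\|T_Kz\|\le(1+20\eta)\|T_Kz\|\le(1+\epsilon)\Psi_l(K)\|z\|.$$
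The three steps use Fact 2.1, then $\eta\le1/100$, then Definition 1.2. The event we assumed does not depend on the norm, so the bounds hold for all symmetric norms at once. ∎

## 7 Conclusion

For pointwise oracles with headers of at most $10^{-5}n$ bits and $n\ge d^2\,\mathrm{poly}(1/\epsilon,\log d)$, the spike profile determines the tradeoff between approximation and probes in every symmetric norm. Three questions remain.

- For which norms can the probe bound be achieved as a running time? Theorem 1.4 bounds neither preprocessing time nor query computation.
- What is the optimal cost when $n\ll d^2$, when a query names a small subset of the points, or when updates must take $\tilde O(d)$ time?
- Does Theorem 1.3 hold when records may mix many points? Strong lower bounds for unrestricted static data structures face known barriers [DGW19].

## Appendix A: Spike Numbers of Symmetric Norms

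Throughout, $v=v_K(z)$. We use the bounds $\|T_Kz\|\le\|z\|+\|v\|$ and $v_j\le3z^*_{Kj}$. We also use two standard facts about a uniform point on the unit sphere of $\mathbb R^j$: its $\ell_\infty$ norm has median $O(\sqrt{\log(2j)/j})$, and its $\ell_1$ norm has median $\Theta(\sqrt j)$.

### A.1 Comparison with the Modulus of Concentration

**Lemma A.1.** For $\epsilon\in(0,1]$, every symmetric norm has $\mathrm{sp}_{1+\epsilon}(l)=O(\epsilon^{-2}\,\mathrm{mmc}(l)^2\log^3d)$.

*Proof.* Let $\phi(j)$ be the norm of a vector with $j$ ones. Suppose $\Psi_l(K)>1+\epsilon$, so that $\|v\|>\epsilon\|z\|$ for some $z$. Split $v$ into dyadic blocks. By the triangle inequality, some $j\le d/K^2$ satisfies
$$3z^*_{Kj}\,\phi(j)>\frac{\epsilon\|z\|}{1+\log d}\ge\frac{\epsilon\,z^*_{Kj}\,\phi(Kj)}{1+\log d}.$$
On the unit sphere of $\mathbb R^{Kj}$, the maximum of $l$ is at least $\phi(j)/\sqrt j$. Its median is $O(\phi(Kj)\sqrt{\log d/(Kj)})$. Hence $\mathrm{mmc}(l)=\Omega(\epsilon\sqrt K/\log^{3/2}d)$. ∎

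### A.2 The Examples

The values of $\mathrm{mmc}$ for $\ell_p$ and top-$r$ norms are from [BBC+17]. Fix $1<c<3$.

**The $\ell_p$ norms.** Put $g(K)=2K^{-1/p}+K^{-2/p}$. For every integer $M\ge1$ we have $\sum_j(z^*_{Mj})^p\le\|z\|_p^p/M$. Minkowski's inequality then gives $\|v\|_p\le g(K)\|z\|_p$, so
$$\Psi_l(K)^p\le1+g(K)^p.$$
For $K\le\sqrt d$, take $z$ with $K$ entries equal to $K^{-1/p}$ and $K^2-K$ entries equal to $K^{-2/p}$. Then $\|z\|_p^p\le2$ and $v_1=g(K)$, so
$$\Psi_l(K)^p\ge g(K)^p/2.$$

Let $K_0=(\sqrt{1+c}-1)^{-p}$, so that $g(K_0)=c$. The function $Kg(K)^p=(2+K^{-1/p})^p$ is decreasing. Thus $g(K)^p>2c^p$ for $K<K_0/2$, and $g(K)^p\le c^p-1$ for $K\ge\frac c{c-1}K_0$. It follows that
$$\min\{\sqrt d,K_0/2\}\le\mathrm{sp}_c(\ell_p)\le\min\Big\{\sqrt d,\frac{c}{c-1}K_0\Big\}+1.$$

**Top-$r$ norms, including $\ell_\infty$.** If $K^2r\le d$, the all-ones vector gives $\Psi_l(K)=3$. In general, with $J=\lfloor d/K^2\rfloor$,
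$$\|v\|\le\frac3K\sum_{i\le KJ}z^*_i\le3\max\Big\{\frac1K,\frac d{rK^2}\Big\}\|z\|.$$
Hence $\mathrm{sp}_c(l)=\Theta_c(\sqrt{d/r})$.

**The norm $\max\{\ell_\infty,\ell_1/m\}$.** The vector with $m$ ones has norm 1. It shows that $\Psi_l(K)\ge2$ for $K\le m$, and that $\Psi_l(K)=3$ for $K^2\le m$.

Conversely, if $\|z\|=1$, then $z^*_j\le\min\{1,m/j\}$ and $\|v\|_1\le3m/K$. Therefore
$$\Psi_l(K)\le\max\Big\{1+\frac3K,\ \min\Big\{\frac{3m}K,\ 2+\frac m{K^2}\Big\}\Big\}.$$
So $\mathrm{sp}_c(l)$ is $\Theta_c(m)$ for $c<2$ and $\Theta_c(\sqrt m)$ for $c>2$.

On the unit sphere of $\mathbb R^j$, this norm has maximum $\max\{1,\sqrt j/m\}$ and median $\Omega(\max\{1/\sqrt j,\sqrt j/m\})$. Hence $\mathrm{mmc}(l)^2=O(m)$. Lemma A.1 gives the reverse bound up to logarithms.

*Proof of Corollary 1.5.* Apply (1) with $\epsilon=1/\log d$. Replacing $c$ by $c(1+\epsilon)^{\pm1}$ changes $K_0$ to $K_0^{1\pm O_c(\epsilon)}$. It therefore changes $\min\{\sqrt d,K_0\}$ by a factor $d^{O_c(\epsilon)}=O_c(1)$. For large $d$, the other entries of Table 1 also change by constant factors only. So the two sides of (1) agree up to $\mathrm{polylog}(n)$ factors. ∎
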